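# Sharp Limits on Effective Sample Size under Covariate-Adaptive Enrollment with Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adaptive enrollment aims to preserve the effective sample size (ESS) of a single-arm trial that will be weighted to published external means. Its theory treats a fixed number of covariates. We determine how much ESS any enrollment rule can preserve when the number of covariates is a fraction $\gamma<1$ of the enrolled size. We assume Gaussian candidates, a covariate shift of fixed nonzero length, and acceptance probabilities that vary by at most a factor $r>1$. For weights of arbitrary sign, two differential equations give the optimal limiting ESS fraction, and a rule that knows the candidate distribution attains it. The optimum has a phase transition: it stays bounded away from zero as $\gamma\uparrow1$ if and only if $r>r_c\approx4.88$. For whitened covariates, every rule driven by the cumulative imbalance, including the biased coin of Xin et al. (2026), is suboptimal by an unbounded factor in this limit. When $\gamma$ is close to one, the positive weights needed for matching-adjusted indirect comparison fail to exist under these rules, and under all rules if $r\le r_c$. With a sufficiently large fixed $r$ and a known candidate distribution, they can be made to exist for every $\gamma<1$.

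## 1. Introduction

A single-arm trial is often compared with an external control (EC) for which only covariate summaries are published. Matching-adjusted indirect comparison (MAIC; Signorovitch et al., 2012) weights the trial patients to reproduce these summaries, at the cost of a smaller effective sample size (ESS; Kish, 1965). Xin et al. (2026) proposed covariate-adaptive enrollment (CAE) to reduce this cost. Their version of the biased coin of Efron (1971) favors candidates who shrink the cumulative imbalance. In fixed dimension and under a drift condition, the imbalance is stochastically bounded, so calibration has no first-order cost.

The number of summaries need not be negligible relative to the size of a small trial. The ESS then depends on the whole spectrum of the enrolled covariate matrix. We ask how much ESS the best rule can preserve with the same range of acceptance probabilities, and whether reducing imbalance is the right way to preserve it.

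Sequential selection for regression precision goes back at least to the optimum biased coin of Atkinson (1982). Pronzato and Wang (2021) attain the optimal design by online selection in fixed dimension. For two-arm allocation, Bhat et al. (2020) optimize a surrogate that replaces the sample covariance by the population covariance. Tao and Zhang (2026) find the order of the imbalance for two families of randomization procedures in growing dimension. In proportional dimension, Kolossov et al. (2023) analyze schemes that select points independently, and Cui et al. (2026) optimize schedules within a class of margin-based rules for classification. To our knowledge, no earlier result gives the optimal ESS over all sequential rules in this regime.

Our contributions, all for Gaussian candidates, are threefold. First, we find the exact optimum for weights of arbitrary sign and locate its phase transition. Second, we show that imbalance-driven rules lose an unbounded factor as the number of covariates approaches the number of patients. A simple coin based on ridge regression, which needs the covariance but not the shift, loses only a bounded factor. Third, we give an impossibility result and a construction for the existence of MAIC weights.

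Section 2 defines the designs and the analysis. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendix.

## 2. Enrollment Designs and Subsequent Calibration

### 2.1. Designs with Bounded Acceptance Probabilities

Candidate features $x\in\mathbb R^k$ have covariance $\Sigma\succ0$, and the published target is $\mu_{EC}$. Write $u=\Sigma^{-1/2}(x-\mu_{EC})$. Screening continues until $m$ patients are enrolled.

**Assumption 2.1 (Candidates and Dimension).** The candidates' vectors $u$ are i.i.d. with law $P=\mathcal N(\delta,I_k)$. As $m\to\infty$, $k/m\to\gamma\in(0,1)$, and $\Delta=\|\delta\|>0$ is fixed.

Fix $0<\underline p<\overline p\le1$ and let $r=\overline p/\underline p$. A *design* accepts each candidate, irrevocably, with a probability in $[\underline p,\overline p]$. This probability may depend on the candidate, the whole screening history, external randomization, $m$ and $P$. To *favor* a set of candidates is to use $\overline p$ on the set and $\underline p$ elsewhere. Xin et al. use $r=2$ in their case study and $r=3$ in their further simulations.

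Let $u_1,\dots,u_m$ be the enrolled vectors, $U$ the matrix with these rows, and $D_n=\sum_{i\le n}u_i$. A design is *imbalance-driven* if, after $n$ enrollments, the acceptance probability depends on the current candidate only through $D_n^\top u$ and $\|u\|$. Its dependence on the history is unrestricted. On whitened features, the rule of Xin et al. favors $\{2D_n^\top u+\|u\|^2<0\}$. It is imbalance-driven, and remains so if its probabilities are adapted over time.

### 2.2. Effective Sample Size

Calibration weights are nonzero vectors $w$ with $U^\top w=0$. Define

$$
\mathrm{ESS}=\max_{w\ne0:\,U^\top w=0}\frac{(\sum_iw_i)^2}{\sum_iw_i^2}=\min_{b\in\mathbb R^k}\|\mathbf 1-Ub\|^2. \tag{2.1}
$$

Both expressions equal the squared length of the projection of $\mathbf 1$ on $\ker U^\top$. Whitening does not change this quantity. Every upper bound on it applies to MAIC.

In a linear outcome model with error variance $\sigma^2$, the regression-calibrated estimator of Xin et al. has conditional variance $\sigma^2/\mathrm{ESS}$. Under ordinary enrollment, the distribution of Hotelling's statistic gives $\mathrm{ESS}/m\to_p(1-\gamma)/(1+\Delta^2)$.

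### 2.3. A Ridge Coin

Let $\psi(s)=s+(r-1)s_+$. The *expectile* $\operatorname{ex}(X)$ is the root $e$ of $\mathbb E\psi(X-e)=0$ (Newey and Powell, 1987). With $\xi\sim\mathcal N(0,1)$, put

$$
f(v)=\operatorname{ex}\{(1+\sqrt v\,\xi)^2\},\qquad \nu=\operatorname{ex}(\xi^2)>1.
$$

For $0\le t\le1$ and $\ell>0$, let $\theta(t,\ell)\in(0,1)$ be the unique solution of

$$
\frac{\ell}{\theta}=\frac{\gamma}{1-\theta}-t. \tag{2.2}
$$

It extends smoothly to $\theta(1,0)=1-\gamma$. Its derivative in $\ell$ is $\theta_\ell=\{\gamma/(1-\theta)^2-t\}^{-1}>0$.

Let $\bar\ell$ solve $\bar\ell'=-\nu\,\theta(t,\bar\ell)$ with $\bar\ell(1)=0$, and write $L=\bar\ell(0)$. After $n$ enrollments, the *ridge coin* computes

$$
b_n=\Big\{\sum_{i\le n}u_iu_i^\top+m\bar\ell(n/m)I_k\Big\}^{-1}D_n
$$

and favors $\{(1-b_n^\top u)^2>\nu\|b_n\|^2\}$. This score is a regularized form of the directional derivative used in sequential optimum design. The rule does not use $\delta$.

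## 3. Theoretical Limits

### 3.1. The Optimal Effective Sample Size

Consider functions $\ell\ge0$ and $v>0$ on $[0,1]$ satisfying

$$
\ell'=-\theta(t,\ell)f'(v),\qquad v'=\theta_\ell(t,\ell)f(v),\qquad \ell(1)=0,\qquad \ell(0)\sqrt{v(0)}=\Delta I, \tag{3.1}
$$

where $I=\int_0^1\theta(t,\ell)\{f(v)-vf'(v)\}\,dt$.

**Theorem 3.1 (Exact Optimum).** *Under Assumption 2.1, system (3.1) has a solution. For any solution,*

$$
\lim_{m\to\infty}\ \sup_{\text{designs}}\frac{\mathbb E(\mathrm{ESS})}{m}=\mathcal E:=\Big(\frac1I+\frac{\Delta^2}{\ell(0)}\Big)^{-1}.
$$

*Every sequence of designs satisfies $\mathrm{ESS}/m\le\mathcal E+o_p(1)$. The design in Appendix A.4, which uses $P$, satisfies $\mathrm{ESS}/m\to_p\mathcal E$.*

### 3.2. A Phase Transition in the Strength of the Coin

The condition $\nu>2$ is equivalent to $r>r_c$, where

$$
r_c=1+1/\mathbb E(\xi^2-2)_+\approx4.88.
$$

**Theorem 3.2.** *Under Assumption 2.1,*

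$$
\frac{L}{\nu+\Delta^2}\le\mathcal E\le\min\Big\{\frac{L}{1+\Delta^2},\ 1-\frac{\gamma^2}{7\nu}\Big\}.
$$

*For fixed $r$ and $\Delta$, as $\gamma\uparrow1$,*

$$
\mathcal E\asymp
\begin{cases}
(1-\gamma)^{2-\nu},&r<r_c,\\
1/\log\{1/(1-\gamma)\},&r=r_c,\\
1,&r>r_c.
\end{cases}
$$

**Remark 3.1.** Every design loses a positive fraction of the sample, so the fixed-dimensional conclusion cannot extend to any $\gamma>0$. For $r=2$ and $r=3$, the exponent $2-\nu$ is about $0.62$ and $0.36$. Ordinary enrollment has exponent one.

### 3.3. The Cost of Targeting Imbalance

**Theorem 3.3.** *Under Assumption 2.1:*

*(i) There is a constant $C_r$, depending only on $r$, such that imbalance-driven designs satisfy $\mathrm{ESS}/m\le C_r(1-\gamma)+o_p(1)$.*

*(ii) The ridge coin satisfies $\liminf\mathbb E(\mathrm{ESS})/m\ge\mathcal E/(4r\nu)$.*

Since $\nu>1$, the ratio $\mathcal E/(1-\gamma)$ diverges as $\gamma\uparrow1$. For every $r>1$, the ridge coin therefore improves on all imbalance-driven rules by an unbounded factor.

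### 3.4. Existence of MAIC Weights

MAIC weights exist exactly when strictly positive calibration weights exist. Under ordinary enrollment, this has vanishing probability for $\gamma>1/2$ (Wendel, 1962; Wagner and Welzl, 2001).

**Theorem 3.4.** *Under Assumption 2.1:*

*(i) Suppose that $r\le r_c$, or that the designs are imbalance-driven. There is $\gamma_0(r,\Delta)<1$ such that, for $\gamma>\gamma_0$, the probability that nonnegative calibration weights exist tends to zero.*

*(ii) Suppose that $\operatorname{ex}(\xi)\ge\Delta+50$, which holds for all $r$ above a constant depending only on $\Delta$. For every $\gamma<1$, there is a design using $P$ under which, with probability tending to one, strictly positive calibration weights exist with $(\sum w_i)^2/\sum w_i^2\ge m/20$.*

**Remark 3.2.** At least $k+1$ points are needed to surround the target. Part (ii) surrounds it online with $(1+\varepsilon)k$ points, using a coin whose strength does not depend on $\varepsilon$. Its ESS bound concerns the constructed weights, not the MAIC weights themselves.

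## 4. Discussion

With many covariates, a small imbalance and a large ESS are different goals. The optimal rule anticipates the final calibration and favors candidates with large squared ridge residuals. Its power near $\gamma=1$ is governed by $\nu$, the largest second moment that the coin can create in a standard normal direction.

The results are asymptotic, with $m\to\infty$ before $\gamma\uparrow1$, and they measure information per enrolled patient. The impossibility statements allow the design to know $P$, whereas all our constructions need at least $\Sigma$. The constant in Theorem 3.4(ii) is far outside the practical range. The critical coin for positive weights, the cost of an unknown covariance, and log-rank inference in this regime remain open.

## Appendix A. Supporting Proofs

Rotate coordinates so that $u=(h,z)$, where $h\sim\mathcal N(\Delta,1)$ and $z\sim\mathcal N(0,I_{k-1})$ under $P$. Let $\mathbb E_n$ denote expectation given the history at the $n$th enrollment, and put $t_n=n/m$. We write $o_1(a)$ for a term whose absolute mean is $o(a)$, uniformly in $n$ and the design. "With high probability" means with probability tending to one.

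### A.1. The enrolled distribution

Let $\mathcal Q$ be the convex set of densities $q$ relative to $P$ such that $c\le q\le rc$ for some $c>0$.

**Lemma A.1.** *Under any design, the conditional density of $u_{n+1}$ belongs to $\mathcal Q$, and every member of $\mathcal Q$ can be realized. The density of $U$ relative to i.i.d. sampling is at most $r^m$. Moreover, $\max_{q\in\mathcal Q}\mathbb E_qX=\operatorname{ex}(X)$, and favoring $\{X>\operatorname{ex}(X)\}$ attains the maximum.*

*Proof.* Let $\phi_j(u)$ be the acceptance probability for the $j$th candidate after the $n$th enrollment. Then

$$
q(u)=\sum_{j\ge1}\mathbb E_n\big[1\{\text{the first }j-1\text{ are rejected}\}\,\phi_j(u)\big].
$$

This lies between $\underline pT$ and $\overline pT$, where $T$ is the conditional expected number screened. Hence $q\in\mathcal Q$ and $q\le r$. Conversely, the acceptance function $\underline p\,q/c$ realizes $q$.

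For $e=\operatorname{ex}(X)$, we have $q\cdot(X-e)\le c\,\psi(X-e)$, with equality for the stated rule. Taking expectations gives the last claim, which is the dual representation of Bellini et al. (2014). ∎

**Lemma A.2.** *The function $f$ is smooth and concave on $(0,\infty)$, and*

$$
f'\ge\nu,\qquad 1\le f-vf'\le\nu,\qquad f\le\nu(1+v),\qquad \sqrt f\le1+\sqrt{\nu v},\qquad \sqrt v f'\le\sqrt{\nu f}.
$$

*If $X=1+\sqrt v\,\xi$ and $q$ favors $\{X^2>f(v)\}$, then*

$$
\mathbb E_qX^2=f,\qquad \mathbb E_qX=f-vf',\qquad \mathbb E_q(X\xi)=\sqrt v f'. \tag{A.1}
$$

*Proof.* For $\mu\ge0$, let $c(\mu)^2=\operatorname{ex}\{(\mu+\xi)^2\}\ge1$. The implicit function theorem shows that $c$ is smooth. It also gives $cc'=a:=\mathbb E_q(\mu+\xi)$, where $q=[1+(r-1)1\{|\mu+\xi|>c\}]/Z$ and $Z$ normalizes.

Let $\varphi$ be the standard normal density. For $\mu>0$, put $y=\mu c$, $\tau=\tanh y$ and $\beta=(r-1)\{\varphi(c-\mu)+\varphi(c+\mu)\}/Z$. Gaussian integration by parts gives

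$$
a=\mu+\beta\tau,\qquad c^2-\mu a=1+\beta c.
$$

Eliminating $\beta$ yields

$$
\tau-c'=\frac{N}{c^2+y\tau},\qquad N:=\tau-y(1-\tau^2)\in[0,\tau].
$$

Differentiating $a$, including the two moving boundaries, gives $a'=1+\beta c(1+c'^2-2c'\tau)$. Therefore

$$
a'-a/\mu=\beta c\{(\tau-c')^2-N/y\}\le0,
$$

because $Ny\le y\tau\le(c^2+y\tau)^2$. Thus $a/\mu$ is nonincreasing. It is at least one, and it tends to $c(0)^2=\nu$ as $\mu\downarrow0$, since $N=O(y^3)$.

With $\mu=v^{-1/2}$, we have $f=vc^2$, $f'=c^2-\mu a$ and $f-vf'=a/\mu$. Hence $f-vf'$ is nondecreasing in $v$, which proves concavity, and $f'\ge f'(\infty)=\nu$. Integrating $(c^2)'=2a\le2\nu\mu$ gives $f\le\nu(1+v)$.

Finally, $\mathbb E_qX=a/\mu$ and $X^2=X+\sqrt vX\xi$ give (A.1). The last two inequalities follow from $\mathbb E_q\xi^2\le\nu$, by the Minkowski and Cauchy–Schwarz inequalities. ∎

### A.2. Random matrices under an arbitrary design

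The factor $r^m$ in Lemma A.1 lets us transfer sufficiently strong i.i.d. estimates to every design. Let the regressors $x_i$ be either the $u_i$ or the $z_i$, and put $K_n(\lambda)=(\sum_{i\le n}x_ix_i^\top+\lambda)^{-1}$.

**Lemma A.3.** *(i) Let $K=K_n(m\ell)$ and $\theta=\theta(t_n,\ell)$. The differences*

$$
\operatorname{tr}K-(1/\theta-1),\qquad m\operatorname{tr}K^2-\theta_\ell/\theta^2,\qquad (1+x_{n+1}^\top Kx_{n+1})^{-1}-\theta
$$

*tend to zero in $L^2$, uniformly in $n<m$, the design, and $\ell$ in compact subsets of $(0,\infty)$.*

*(ii) For each $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,r,\Delta)>0$ such that, with high probability, $\|U\|\le\sqrt m/c$ and the following hold for all sets of patients $B\subseteq A$, with $G_A=U_AU_A^\top$.*

- *(a) If $|A|\ge k+\varepsilon m$, then $\|U_Ab\|_1\ge cm\|b\|$ for all $b$.*
- *(b) If $|A|\le k-\varepsilon m$, then $G_A\succeq c^2m$ and $\sum_{i\in B}(G_A^{-1})_{ii}\le2|B|/(k-|A|)+1/2$.*

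*Proof.* (i) Under i.i.d. sampling, the law of Marchenko and Pastur (1967) says that $\mathbb E\operatorname{tr}K$ approaches the positive root $g$ of $\gamma=\ell g+tg/(1+g)$. This root is $1/\theta-1$. The same law gives the limit $-\partial_\ell g$ for $m\,\mathbb E\operatorname{tr}K^2$. The mean shift has rank one and does not affect these limits. Uniformity follows by taking subsequences.

Both traces are bounded, $O(1/m)$-Lipschitz functions of the data in Frobenius norm. By Gaussian concentration, as in Guionnet and Zeitouni (2000), a fixed deviation has probability $e^{-\Omega(m^2)}$. This survives multiplication by $r^m$. Also,

$$
\mathbb E_n(x_{n+1}^\top Kx_{n+1}-\operatorname{tr}K)^2=O(1/m),
$$

since $q\le r$ and $\|K\|=O(1/m)$.

(ii) Work under i.i.d. sampling. For large $C=C(r,\Delta)$, we have $\|U\|\le C\sqrt m$ except with probability $(2r)^{-m}$. Let $X$ be $U_A$ in case (a) and $U_A^\top$ in case (b). It is $N\times d$, with $d+\varepsilon m\le N\le m$.

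If $\|Xb\|_1<cm$ for a unit vector $b$, then $\|Xb'\|_1\le2cm$ for some $b'$ in a $(c/C)$-net of the sphere. The density of $Xb'$ is at most one. A union bound gives probability at most

$$
(3C/c)^d\,(4cm)^N/N!\le C_1^m c^{\varepsilon m},
$$

where $C_1$ depends only on $C$ and $\varepsilon$. For small $c$, this survives multiplication by $2^mr^m$. This proves (a) and the first part of (b).

On that event, $G_A^{-1}\preceq2(G_A+c^2m)^{-1}$. The number $1/(G_A^{-1})_{ii}$ is the squared distance from $u_i$ to the span of the other rows. It stochastically dominates $\chi^2_{k-|A|+1}$. Hence $\sum_{i\in B}\{(G_A+c^2m)^{-1}\}_{ii}$ has mean at most $|B|/(k-|A|-1)$. This sum is $O(1/m)$-Lipschitz, so its concentration survives the factor $4^mr^m$. ∎

In particular, the minimizer $\hat b$ in (2.1) satisfies $\|\hat b\|\le1/c$ with high probability, by (a) and $\|U\hat b\|_1\le m$.

### A.3. A ridge identity

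Fix $v_0\ge0$. Put $y_i=1-\sqrt{v_0}(h_i-\Delta)$ and $\kappa=1+\Delta\sqrt{v_0}$, and define

$$
R_n(\lambda)=\min_b\Big\{\sum_{i\le n}(y_i-b^\top x_i)^2+\lambda\|b\|^2\Big\}.
$$

For a schedule $\ell(\cdot)$, let $\lambda_n=m\ell(t_n)$ and $\theta_n=\theta(t_n,\ell(t_n))$. Let $b_n$ be the minimizer for $R_n(\lambda_n)$, and write $R_n=R_n(\lambda_{n-1})$, with $R_0=0$.

**Lemma A.4.** *If $\ell$ is positive, nonincreasing and $C^1$ on $[0,t_*]$, then for $n\le t_*m$,*

$$
R_n=\sum_{i<n}\Big\{\theta_i\,\mathbb E_i(y_{i+1}-b_i^\top x_{i+1})^2+\ell'(t_i)\|b_i\|^2\Big\}+o_1(m). \tag{A.2}
$$

*Proof.* The recursive least squares formula gives

$$
R_{i+1}(\lambda_i)-R_i(\lambda_i)=\frac{(y_{i+1}-b_i^\top x_{i+1})^2}{1+x_{i+1}^\top K_i(\lambda_i)x_{i+1}}.
$$

The derivative of $R_i(\lambda)$ is the squared norm of its minimizer, which varies by a factor $1+O(1/m)$ on $[\lambda_i,\lambda_{i-1}]$. Hence $R_i(\lambda_i)-R_i(\lambda_{i-1})=\{\ell'(t_i)+o(1)\}\|b_i\|^2$.

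Since $\|b_i\|^2\le\sum_{j\le i}y_j^2/\lambda_i$ and $q\le r$, both $\|b_i\|$ and the residual have bounded moments of every order. Apply Lemma A.3(i) and sum. Replacing the summands by their conditional means discards a martingale of variance $O(m)$. ∎

**Lemma A.5.** *Let $\ell$ be nonincreasing and $C^1$ on $[0,1]$, and positive on $[0,1)$. Suppose that $H$ is continuous and*

$$
\theta(t,\ell(t))f(v_0+s)+\ell'(t)s\le H(t)\qquad\text{for all }s\ge0,\ 0\le t\le1.
$$

*Then every design satisfies $\mathrm{ESS}/m\le\kappa^{-2}\int_0^1H+o_1(1)$.*

*Proof.* Take $x_i=z_i$. Since $y_i=\kappa-\sqrt{v_0}h_i$, we have $\mathrm{ESS}\le R_m/\kappa^2$. Under $P$, the residual $y-b^\top z$ is $\mathcal N(1,v_0+\|b\|^2)$. By Lemma A.1, the $i$th summand in (A.2) is at most $H(t_i)$. This proves the claim if $\ell(1)>0$.

Otherwise, fix $\varepsilon>0$. By (2.2), $\ell/\theta$ increases strictly with $\ell$, so $\theta(t,(1+\varepsilon)\ell)<(1+\varepsilon)\theta(t,\ell)$. This also holds at $(t,\ell)=(1,0)$. By compactness, the schedule $(1+\varepsilon)\ell+\varepsilon'$ satisfies the hypothesis with $(1+\varepsilon)H$ for some $\varepsilon'>0$. Let $\varepsilon\downarrow0$. ∎

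### A.4. Proof of Theorem 3.1

We match Lemma A.5 with a martingale construction. El Alaoui et al. (2021) use a pairing of this kind for spin glasses.

*Existence.* Solve the two differential equations backward from $\ell(1)=0$ and $v(1)=v_1>0$. The line $\ell=(1-\gamma)(1-t)$ is the level set $\theta=1-\gamma$. Since $f'>1$, the solution stays above it. Thus

$$
\theta\ge1-\gamma,\qquad 0<\theta_\ell\le\gamma/(1-\gamma),\qquad 0<v'\le C(1+v).
$$

Let $\mathcal O$ be the open set of $v_1$ for which the solution reaches $t=0$ with $v>0$ and $\ell(0)\sqrt{v(0)}>\Delta I$. It contains all large $v_1$, because then $v(0)$ is large, $\ell(0)\ge1-\gamma$ and $I\le\nu$.

For $v_1\in\mathcal O$, put $\rho=\ell\sqrt v$, so that $\rho(0)\ge\Delta(1-\gamma)$. Lemma A.2 gives

$$
(\rho^2)'=\ell^2\theta_\ell f-2\theta\sqrt v f'\rho\ge f\cdot(\ell^2\theta_\ell-2\sqrt\nu\,\rho).
$$

On the initial interval where $\ell\ge1$, equation (2.2) gives $\ell^2\theta_\ell\ge\gamma(1-\gamma)^2/4$. So $\rho$ is bounded below there, uniformly over $\mathcal O$, and

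$$
-\ell'\le f'\le\nu+\sqrt\nu\,\ell/\rho\le C\ell.
$$

It follows that $\ell(0)\le e^C$, and hence that $v(0)$ is bounded away from zero on $\mathcal O$.

As $v_1\downarrow\inf\mathcal O$ within $\mathcal O$, the solutions therefore stay in a compact set on which the vector field is smooth. The limiting solution reaches $t=0$ and satisfies $\ell(0)\sqrt{v(0)}\ge\Delta I$. Since $\inf\mathcal O\notin\mathcal O$, equality holds.

*Upper bound.* Fix any solution of (3.1), and let $v_0=v(0)$. The boundary condition gives

$$
I+v_0\ell(0)=\kappa I,\qquad \mathcal E=I/\kappa.
$$

By concavity of $f$, Lemma A.5 applies with $H=\theta\{f(v)-(v-v_0)f'(v)\}$. Since $\int H=I+v_0\ell(0)$, the resulting bound is $\mathcal E$.

*The optimal design.* The design keeps working weights $w_i$ and the vector $W_n=\sum_{i\le n}w_iz_i$. Let $e_n=W_n/\|W_n\|$, or any unit vector if $W_n=0$. Evaluate all deterministic functions at $t_n$, take $x_i=z_i$, and put $K=K_n(\lambda_n)$ and $M=-\ell'\sqrt{v-v_0}\ge0$. Score each candidate by

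$$
X=1-\sqrt{v_0}(h-\Delta)-\sqrt{v-v_0}\,e_n^\top z,
$$

and favor $\{X^2>f(v)\}$. Give the next enrolled patient the weight $\omega=\theta X$. With $\zeta=\omega z+Me_n$, subtract $z_i^\top K\zeta$ from the weight of each earlier patient $i$. Then

$$
W_{n+1}=W_n-Me_n+\lambda_nK\zeta.
$$

Under $P$, $X\sim\mathcal N(1,v)$. Equations (A.1) and (3.1) give

$$
\mathbb E_n\omega=\theta(f-vf'),\qquad \mathbb E_n(\omega h)=\Delta\theta(f-vf')+\ell'\sqrt{v_0},\qquad \mathbb E_n\omega^2=\theta^2f,\qquad \mathbb E_n\zeta=0.
$$

The part of $z$ orthogonal to $e_n$ is standard normal and independent of $(h,e_n^\top z)$. Hence $\mathbb E_n\zeta\zeta^\top=\theta^2fI_{k-1}+O(1)e_ne_n^\top$.

Fix $t_*<1$ and consider $n\le t_*m$. For $Y_n=\|W_n\|^2/m^2$, Lemma A.3(i) gives

$$
m\,\mathbb E_n(Y_{n+1}-Y_n)=-2M\sqrt{Y_n}+\ell^2v'+\epsilon_n,\qquad \max_n\mathbb E\epsilon_n^2\to0.
$$

In particular, $\mathbb EY_n$ is bounded. Since $\|\lambda_nK\|\le1$, we also have $\mathbb E(Y_{n+1}-Y_n)^2=O(m^{-2})$.

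The smooth function $g=\ell^2(v-v_0)$ solves $g'=-2M\sqrt g+\ell^2v'$, with $g(0)=g(1)=0$. This drift is nonincreasing in the state. Therefore $d_n=\mathbb E\{Y_n-g(t_n)\}^2$ satisfies $d_{n+1}\le(1+1/m)d_n+o(1/m)$, and so $\max_nd_n\to0$.

Next consider $\sum w_i$, $\sum w_ih_i$ and $\sum w_i^2$. Changes to earlier weights have conditional mean zero. The conditional mean increments of the three sums are thus $\mathbb E_n\omega$, $\mathbb E_n(\omega h)$ and

$$
\theta^2f\,(1+\operatorname{tr}K-\lambda_n\operatorname{tr}K^2)+O(1/m)=\theta f-\ell v'+o_1(1).
$$

If $Z$ has rows $z_1,\dots,z_n$, then $\|ZK\|^2\le1/\lambda_n$. Hence $\|ZK\zeta\|^2\le C\|\zeta\|^2/m$, and $\mathbb E_n(a^\top ZK\zeta)^2\le C\|a\|^2/m$ for $a=\mathbf 1$, $(h_i)$ or $(w_i)$. All three increments therefore have bounded second moments.

Stop updating the weights at $\lfloor t_*m\rfloor$, and give later patients weight zero. The three sums, divided by $m$, converge in probability to the integrals of their drifts over $[0,t_*]$. As $t_*\uparrow1$, these integrals tend to

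$$
I,\qquad \Delta I-\ell(0)\sqrt{v_0}=0,\qquad \int_0^1(\theta f-\ell v')=I+v_0\ell(0)=\kappa I,
$$

and $g(t_*)\to0$. Finally,

$$
\mathrm{ESS}=\|\mathbf 1-U\hat b\|^2\ge\frac2\kappa\sum_iw_i-\frac1{\kappa^2}\sum_iw_i^2-\frac2\kappa\|\hat b\|\,\|U^\top w\|.
$$

Letting $m\to\infty$ and then $t_*\uparrow1$ gives $\mathrm{ESS}/m\ge I/\kappa-o_p(1)$. Since $0\le\mathrm{ESS}\le m$, the expectations converge too. ∎

### A.5. Proof of Theorem 3.2

Since $f'\ge\nu$, comparison of differential equations gives $\ell\ge\bar\ell$. Thus $\ell(0)\ge L$ and $I\ge\int\theta(t,\bar\ell)=L/\nu$, which proves the lower bound.

For the first upper bound, apply Lemma A.5 with $\bar\ell$, $v_0=\Delta^2$ and $H=\nu(1+\Delta^2)\theta$, using $f\le\nu(1+v)$.

For the second, take $v_0=0$ and $1+\ell=e^{2\nu(1-t)/\gamma}$. Equation (2.2) gives $1/\theta\ge1+\gamma/(1+\ell)$, so

$$
\sup_{s\ge0}\{\theta(1+\sqrt{\nu s})^2+\ell's\}=\Big\{\frac1\theta-\frac{\gamma}{2(1+\ell)}\Big\}^{-1}\le1-\frac{\gamma}{3(1+\ell)}.
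$$

The integral of the right side is at most $1-\gamma^2(1-e^{-2})/(6\nu)\le1-\gamma^2/(7\nu)$.

It remains to find the order of $L$. Put $\varepsilon=1-\gamma$, $p=1/(\nu-1)$ and $\vartheta(t)=\theta(t,\bar\ell(t))$. Differentiating (2.2) gives

$$
\vartheta'\{\gamma/(1-\vartheta)^2-t\}=-\vartheta/p,
\qquad\text{so}\qquad
\frac{d}{d\vartheta}(t\vartheta^{-p})=-\frac{p\gamma\,\vartheta^{-p-1}}{(1-\vartheta)^2}.
$$

Integrate from $\vartheta(1)=\varepsilon$ to $\vartheta_0=\vartheta(0)$ and rearrange:

$$
\vartheta_0^{-p}+\frac{\varepsilon^{1-p}}{\gamma}=p\int_\varepsilon^{\vartheta_0}s^{-p}\frac{2-s}{(1-s)^2}\,ds,\qquad L=\frac{\gamma\vartheta_0}{1-\vartheta_0}.
$$

The left side of the first equation decreases in $\vartheta_0$, and the right side increases. Let $\varepsilon\downarrow0$.

- If $p<1$, the limiting equation has a root in $(0,1)$, so $L\asymp1$.
- If $p=1$, substitute $\vartheta_0=C/\log(1/\varepsilon)$. The ratio of the two sides tends to $1/(2C)$, so $L\asymp1/\log(1/\varepsilon)$.
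- If $p>1$, substitute $\vartheta_0=C\varepsilon^{1-1/p}$. The ratio tends to $(1+C^{-p})(p-1)/(2p)$, which crosses one as $C$ varies. So $L\asymp\varepsilon^{1-1/p}=\varepsilon^{2-\nu}$. ∎

### A.6. Proof of Theorem 3.3

(i) We may assume $\gamma\ge1/2$. Fix $\theta_*\in(1-\gamma,1)$, and use (A.2) with $v_0=0$, $x_i=z_i$ and $\ell(t)=\theta_*\{\gamma/(1-\theta_*)-t\}$. This schedule is positive, and $\theta(t,\ell(t))=-\ell'(t)=\theta_*$.

For $n\ge1$, let $d=\sum_{i\le n}z_i$, $e=d/\|d\|$ and $\alpha=b_n^\top e$. Rejections do not change $D_n$. The next enrolled density is therefore invariant under orthogonal maps of $z_\perp$, the part of $z$ orthogonal to $e$. Since $q\le r$, we have $\mathbb E_n\|z_\perp\|^2=k+O(\sqrt k)$. Hence

$$
\mathbb E_n(1-b_n^\top z_{n+1})^2-\|b_n\|^2\le r(1+\alpha^2)+o(1),
$$

where we used the deterministic bound $\|b_n\|^2\le1/\ell(1)$.

Now $0\le\alpha=d^\top K_n(\lambda_n)d/\|d\|\le n/\|d\|$. For a small $c$ depending only on $r$,

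$$
\mathbb P(\|d\|\le cn)\le r^m\,\mathbb P(\chi^2_{k-1}\le c^2m)\le2^{-m}.
$$

Thus $\mathrm{ESS}\le R_m\le m\theta_*r(1+c^{-2})+o_1(m)$. Let $\theta_*\downarrow1-\gamma$.

(ii) Use (A.2) with $v_0=0$, $x_i=u_i$ and the schedule $\bar\ell$. For any $a$ and $s\ge0$,

$$
\mathbb E\psi\{(a+s\xi)^2-\nu s^2\}\ge a^2.
$$

Indeed, the left side vanishes at $a=0$, and its positive-part term is even and convex in $a$. The normalizing constant of the enrolled density is at most $r$. So the $i$th summand of (A.2) under the ridge coin is at least $\theta_i(1-b_i^\top\delta)^2/r\ge0$.

Pass to a subsequence on which $\mathbb E(\mathrm{ESS})/m$ tends to its lower limit $\mathcal L$. For $n\le n_*=\lfloor t_*m\rfloor$ with $t_*<1$, we have

$$
\mathbb ER_n\le\mathbb ER_{n_*}+o(m),\qquad R_{n_*}\le\min\{m,\ \mathrm{ESS}+\lambda_{n_*-1}\|\hat b\|^2\}.
$$

Define $s_*<1$ by $\bar\ell(s_*)=L/2$. Letting $t_*\uparrow1$ gives $\mathbb ER_n\le m\mathcal L+o(m)$ for $n\le s_*m$. Since $\lambda_n\|b_n\|^2\le R_n$, it follows that $\mathbb E\|b_n\|^2\le2\mathcal L/L+o(1)$ in this range.

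Finally, $(1-b^\top\delta)^2\ge1/2-\Delta^2\|b\|^2$ and $\int_0^{s_*}\theta=L/(2\nu)$. Therefore

$$
\mathcal L\ge\frac{L}{2r\nu}\Big(\frac12-\frac{2\Delta^2\mathcal L}{L}\Big),
\qquad\text{so}\qquad
\mathcal L\ge\frac{L}{4(r\nu+\Delta^2)}\ge\frac{\mathcal E}{4r\nu}. \qquad ∎
$$

### A.7. Proof of Theorem 3.4

(i) We use the fact that null vectors of a random matrix are spread out, as in Kashin (1977). Assume $\gamma\ge1/2$, and work on the event of Lemma A.3(ii) with $\varepsilon=1/5$. Suppose $U^\top w=0$, and let $A$ index the $\lfloor m/4\rfloor$ largest $|w_i|$. Then

$$
c\sqrt m\,\|w_A\|\le\|U_{A^c}^\top w_{A^c}\|\le\sqrt m\,\|w_{A^c}\|/c,\qquad \|w_{A^c}\|\le2\|w\|_1/\sqrt m.
$$

If $w$ is nonnegative and nonzero, it follows that $\mathrm{ESS}/m\ge\{2(1+c^{-2})\}^{-2}$. This constant does not depend on $\gamma$. For $\gamma$ near one, it exceeds the upper bound in Theorems 3.1 and 3.2 when $r\le r_c$, and the bound in Theorem 3.3(i) for imbalance-driven designs.

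(ii) We enroll in blocks of halving size. Each block cancels the current weighted imbalance in expectation. Most of its noise is then absorbed by changing earlier weights, using the freezing walk of Lovett and Meka (2015).

For $0\le j\le J$, block $j$ has $n_j=\lfloor2^{-j-1}m\rfloor$ patients, each with initial weight $\omega_j=7^{-j}$. The constant $J$ is chosen below. Let $V_j=\sum w_iu_i$ at the end of stage $j$, with $V_{-1}=0$. We show by induction that, with high probability,

$$
\|V_j\|\le3\omega_jn_j, \tag{A.3}
$$

while each weight in block $i<j$ moves by at most $3^{i-j}\omega_i$ during stage $j$. After the last stage, or if a stage fails, the design uses a constant acceptance probability.

*Enrollment.* Put $a=-V_{j-1}/(\omega_jn_j)$. By (A.3), $\|a\|\le42+o(1)$, so $\|a-\delta\|\le\operatorname{ex}(\xi)$. Let $e$ be a unit vector parallel to $a-\delta$. By Lemma A.1 and convexity of $\mathcal Q$, some acceptance function of $e^\top u$ gives enrolled mean $a$. Use it throughout block $j$.

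Before earlier weights are changed, the weighted imbalance is $\omega_j\sum_{l\in\text{block }j}(u_l-a)$. Its component orthogonal to $e$ is exactly Gaussian. Using external randomization, write it as

$$
\omega_j\{\mathbf B(n_j)+\chi e\},\qquad \chi=O_p(\sqrt m),
$$

where $\mathbf B$ is a standard Brownian motion in $\mathbb R^k$ independent of earlier stages.

*Absorption.* For $0\le s\le n_j$, keep a set $A$ of $(k-4n_j)_+$ unfrozen patients from earlier blocks, and run

$$
dw_A=-\omega_jG_A^{-1}U_A\,d\mathbf B(s).
$$

Freeze a patient of block $i$ for the rest of this stage once that weight has moved by $3^{i-j}\omega_i$, and then choose $A$ again. There are $m-2n_j-O(1)$ earlier patients, so $A$ can be chosen while at most $2n_j$ are frozen. Stop if this number is exceeded.

Work on the event that Lemma A.3(ii)(b), with $\varepsilon=2^{-J}$, holds for the earlier blocks. Let $N$ be the vector of displacements in block $i$. The trace of its quadratic variation is at most

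$$
\omega_j^2n_j\Big(\frac{2n_i}{4n_j}+\frac12\Big)\le\omega_j^2n_i.
$$

Since $\|G_A^{-1}\|=O(1/m)$, the integral $\int N^\top dN$ has variance $O(m)$. By Itô's formula, $\|N\|^2\le2\omega_j^2n_i$ at the end of the walk, with high probability. The number frozen is then at most

$$
\sum_{i<j}2n_i(9/49)^{j-i}\le\{2+o(1)\}\,n_j\sum_{l\ge1}(18/49)^l<2n_j.
$$

So the walk does not stop early.

Let $\Pi_A$ project onto the orthogonal complement of the rows in $A$. It has rank at most $4n_j$, and

$$
V_j=\omega_j\Big\{\int_0^{n_j}\Pi_A\,d\mathbf B+\chi e\Big\}.
$$

By Itô's formula, the squared norm of the integral is at most $4n_j^2+O_p(m^{3/2})$. This proves (A.3). After all stages, every weight in block $i$ lies in $[\omega_i/2,\,3\omega_i/2]$.

*Exact calibration.* Give the patients after block $J$ positive weights below one, small enough that the total weighted imbalance has norm at most $3\omega_Jm$. Choose $J_0$ so that blocks $0,\dots,J_0$ form a set $A_0$ of more than $(1+\gamma)m/2$ patients.

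By Lemma A.3(ii)(a) and duality, the set $\{U_{A_0}^\top s:\|s\|_\infty\le1\}$ contains the ball of radius $cm$, where $c$ does not depend on $J$. Take $J>J_0$ with $3\omega_J/c\le\omega_{J_0}/4$. The remaining imbalance can then be removed by changing each weight in $A_0$ by at most $\omega_{J_0}/4$.

All weights now lie in $(0,2]$, and those in block $0$ are at least $1/4$. Hence

$$
\frac{(\sum_iw_i)^2}{\sum_iw_i^2}\ge\frac{\sum_iw_i}{\max_iw_i}\ge\frac{n_0}{8}\ge\frac m{20}. \qquad ∎
$$
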